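\documentclass{article}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,framed}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Cx}[1]{\mathscr{C}_x^{\mathrm{#1}}}
\newcommand{\Cf}[1]{\mathscr{C}_f^{\mathrm{#1}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the oracle complexity of smooth strongly convex minimization\\ with a H\"older Hessian: a three-phase law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, to leading order, the dimension-free first-order oracle complexity of minimizing $L$-smooth, $\mu$-strongly convex functions whose Hessian is $\alpha$-H\"older with constant $M$. For every $\eta>0$, our upper and lower bounds agree up to factors $1\pm\eta$ and an additive term $O_{\alpha,\eta}(\sqrt\kappa)$, uniformly in $\kappa=L/\mu\ge2$, in $M$, in the initial distance and in the accuracy. The lower bound holds for randomized methods, and the upper bound is attained by a deterministic method that is not told $M$. The optimal rate passes through three phases. For a Lipschitz Hessian, it is the rate $1-1/\sqrt\kappa$ of Drori and Taylor while the distance to the solution exceeds $\kappa^{7/4}\mu/M$, then $\exp(-\sqrt{2/\kappa})$ down to distance $\mu/M$, and then the Chebyshev rate. For $\mu=0$ we obtain the three corresponding leading constants, away from the two transitions.

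\textbf{Keywords: }Strongly convex functions, oracle complexity, higher-order smoothness, randomized methods, optimal methods.
\end{abstract}

\section{Introduction}

We consider the minimization of a $\mu$-strongly convex function $f:\R^d\to\R$ with an $L$-Lipschitz gradient, given an oracle that returns $f(x)$ and $\nabla f(x)$. Norms are Euclidean, and $\kappa=L/\mu$.

Two optimal rates are known for this problem in high dimension. On quadratic functions, the distance to the minimizer can be reduced by the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per call, and no faster~\cite{nemirovsky,nesterov}. On the whole class, the factor is $1-1/\sqrt\kappa$. It is attained by the Triple Momentum Method~\cite{tmm} and by the Information-Theoretic Exact Method (ITEM)~\cite{item}, and Drori and Taylor~\cite{dt} proved that it cannot be improved. Drori~\cite{drori26} has since obtained the exact risk in function value. A similar gap exists for $\mu=0$. From initial distance $R$, the optimal error after $N$ calls is asymptotically $LR^2/(8N^2)$ on quadratics~\cite{nemirovsky} and $LR^2/N^2$ in general~\cite{drori17,ogm}.

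The functions responsible for the slower rates are piecewise quadratic, with discontinuous Hessians. Common objectives, such as the logistic loss, are neither quadratic nor of this kind. How much regularity of the Hessian is needed to beat the bound of~\cite{dt}, and how much to recover the quadratic rate?

The closest earlier results concern the behavior near the minimizer. There, the heavy-ball method attains the quadratic rate on $C^2$ functions~\cite{polyak}. Van Scoy and Lessard~\cite{c2m} gave a globally convergent method whose root-convergence factor on $C^2$ functions is about $1-\sqrt{2/\kappa}$, and asked for lower bounds. That factor comes from linearization at the minimizer and does not bound the number of calls uniformly over a class. Globally, a Lipschitz Hessian does not rescue the heavy-ball method~\cite{goujaud}.

We now fix the setting. Let $\alpha\in(0,1]$ and $M\in(0,\infty]$. The class $\mathcal H^{\mu,L,M}_R$ consists of the pairs $(f,x_0)$, in any finite dimension, such that $f$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, has a minimizer $x_*$ with $\|x_0-x_*\|\le R$, and satisfies
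\[
\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\alpha\qquad\text{for all }x,y .
\]
For $M=\infty$ the last requirement is dropped, which gives the class studied in~\cite{dt}. We write $\Cx{det}(\eps)$ for the least $N$ such that, in every dimension, some deterministic method with at most $N$ calls returns a point within $\eps$ of $x_*$ on every instance. The quantity $\Cx{ran}(\eps)$ is defined likewise for randomized methods that succeed with probability at least $1/2$ on every instance. The quantities $\Cf{det}(\eps)$ and $\Cf{ran}(\eps)$ refer to the criterion $f(x)-f_*\le\eps$.

\subsection{Contribution}

For $\mu>0$ and $0<\eps<R$, put $r_0=R$ and $r_3=\eps$, and let $r_1,r_2$ be the points of $[\eps,R]$ nearest to
\[
\hat r_1=\kappa^{3/4}(L/M)^{1/\alpha}\qquad\text{and}\qquad\hat r_2=(\mu/M)^{1/\alpha},
\]
respectively. Define
\[
\lambda_1=-\log\Big(1-\frac1{\sqrt\kappa}\Big),\quad
\lambda_2=\sqrt{\frac2\kappa},\quad
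\lambda_3=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad
\mathcal N=\sum_{i=1}^3\frac1{\lambda_i}\log\frac{r_{i-1}}{r_i}.
\]

\begin{theorem}\label{T:main}
For every $\alpha\in(0,1]$ and $\eta>0$ there is a constant $C$ such that, on every class $\mathcal H^{\mu,L,M}_R$ with $\mu>0$ and $\kappa\ge2$, and for every $\eps\in(0,R)$,
\[
(1-\eta)\,\mathcal N-C\sqrt\kappa\ \le\ \Cx{ran}(\eps)\ \le\ \Cx{det}(\eps)\ \le\ (1+\eta)\,\mathcal N+C\sqrt\kappa .
\]
The upper bound is attained by a method that does not depend on $M$.
\end{theorem}

Hence the complexity is $(1+o(1))\mathcal N$ as $R/\eps\to\infty$, however $\kappa\ge2$ and $M$ vary.

\begin{theorem}\label{T:convex}
Let $\mu=0$ and fix $\alpha$. Let $L,M,R,\eps$ vary so that $N_0:=\sqrt{LR^2/\eps}\to\infty$, and put $\bar M=MR^\alpha/L$. Then $\Cf{det}(\eps)/N_0$ and $\Cf{ran}(\eps)/N_0$ both tend to
\[
\begin{cases}
1&\text{if }\bar MN_0^{-3\alpha/2}\to\infty,\\
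1/\sqrt2&\text{if }\bar MN_0^{-3\alpha/2}\to0\text{ and }\bar MN_0^2\to\infty,\\
1/\sqrt8&\text{if }\bar MN_0^2\to0.
\end{cases}
\]
\end{theorem}

The threshold $\hat r_2$ is the radius on which the Hessian varies by $\mu$. The threshold $\hat r_1$ is less obvious: it exceeds by the factor $\kappa^{3/4}$ the radius on which the Hessian can vary by $L$. At distance $r$ from the solution, it turns out to be enough that the Hessian be nearly constant over lengths $r\kappa^{-3/4}$. For $\alpha=1$, the two thresholds are the radii at which $(Mr/\mu)^{2/7}$, the main term in the complexity of \emph{second-order} methods~\cite{ass,ms}, equals $\sqrt\kappa$ and $1$.

The proofs have three ingredients.
\begin{enumerate}
\item We turn the scalar sequences of~\cite[Theorem~4]{dt} into two families of smooth zero-chain functions, with dimension-free bounds on the Hessian's variation. They can be joined to each other and to a quadratic, so that one function is hard in all three phases.
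\item We transfer these bounds to randomized methods with unrestricted queries, at an arbitrarily small cost in $L$ and $M$.
\item We design a method that takes momentum steps of size $4/L$ and checks each batch of them afterwards. The total number of rejected batches is $O(1+(MR^\alpha/L)^{2/(3\alpha)})$, which produces the threshold $\hat r_1$.
\end{enumerate}

\section{Preliminaries}

\subsection{Smooth hinges and known methods}

Fix a $C^\infty$ convex function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$, and put $\chi_\omega(t)=\omega\chi(t/\omega)$. We call $\chi_\omega(\pi)$ a \emph{hinge}. It is \emph{closed} if $\pi<0$ and \emph{open} if $\pi\ge\omega$. The map $(a,b)\mapsto a+\chi_\omega(b-a)$ is convex, is nondecreasing in both arguments, and commutes with adding a common term to $a$ and $b$. Therefore, for $\mu\ge0$,
\begin{equation}\label{E:smax}
F,G\ \text{$\mu$-strongly convex}\quad\Longrightarrow\quad F+\chi_\omega(G-F)\ \text{$\mu$-strongly convex}.
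\end{equation}

With $q=1/\kappa$, ITEM guarantees $\|z_k-x_*\|^2\le\|z_0-x_*\|^2/(1+qA_k)$ after $k$ calls, where $A_0=0$ and $(1-q)\sqrt{A_{k+1}}=\sqrt{1+A_k}+\sqrt{1+qA_k}$ \cite[Theorem~3]{item}. Thus $\sqrt{A_{k+1}}$ is at least $1+\sqrt{A_k}$ and at least $\sqrt{A_k}/(1-\sqrt q)$, which gives
\begin{equation}\label{E:item}
\|z_{\lceil\sqrt\kappa\rceil+k}-x_*\|\le e^{-\lambda_1k}\|z_0-x_*\|,\qquad k\ge0.
\end{equation}
On smooth convex functions, the Optimized Gradient Method (OGM) guarantees $f(x_N)-f_*\le LR^2/(N+1)^2$~\cite{ogm}, and OGM-G guarantees $\|\nabla f(x_N)\|^2\le4L(f(x_0)-f_*)/(N+1)^2$~\cite{ogmg}.

\begin{remark}
From a point within $\eps$ of $x_*$, OGM followed by OGM-G reaches $\|\nabla f(x)\|\le\mu\eps$ in $O(\sqrt\kappa)$ calls. This implies $f(x)-f_*\le\mu\eps^2/2$, which implies $\|x-x_*\|\le\eps$. So Theorem~\ref{T:main} holds for each of these three criteria.
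\end{remark}

\subsection{Zero-chain functions and randomized methods}

Lower bounds for randomized methods usually rely on zero-chain functions that ignore small values of the undiscovered coordinates~\cite{cdhs1,ws}. A quadratic coupling cannot do so. We therefore ask this only of the non-quadratic part.

\begin{definition}
Let $\{0\}=E_0\subset\dots\subset E_N$ be subspaces of $\R^d$. A function $f(x)=\frac12\ip{Hx}x+\Phi(x)$, with $H$ symmetric and $\Phi$ Lipschitz and $C^2$, is a \emph{stable zero-chain} on them if, for every $k<N$, we have $HE_k\subset E_{k+1}$, and $\nabla\Phi\in E_{k+1}$ on an open neighborhood of $E_k$.
\end{definition}

\begin{theorem}\label{T:reduction}
Let $f$ be a stable zero-chain on $E_0,\dots,E_N$ with $\mu I\preceq H\preceq LI$. Suppose $(f,0)\in\mathcal H^{\mu,L,M}_R$, with a minimizer $x_*$ of norm at most $R$. If $L'>L$ and $M'>M$, then on $\mathcal H^{\mu,L',M'}_R$
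\begin{align*}
\Cx{ran}(\eps)&>N\quad\text{if }\mu>0\text{ and }\eps<\dist(x_*,E_N),\\
\Cf{ran}(\eps)&>N\quad\text{if }\eps<\inf\nolimits_{E_N}f-f_* .
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{A:reduction}. It combines random rotations with the idea, due to Chewi et al.~\cite{chewi}, of simulating adaptive queries in Krylov spaces of Gaussian vectors. Randomized lower bounds for nonconvex functions with a Lipschitz Hessian appear in~\cite{zhang}.

\section{Two families of zero-chain functions}

In this section and the next, $L=1$, $0\le\mu\le2/3$ and $0<\eta\le1/20$. The letter $C$ denotes constants that depend only on $\eta$ and $\alpha$, while the constants in $O(\eta)$ are absolute.

\begin{definition}
Positive sequences $(\gamma_j,\delta_j)_{1\le j\le J+1}$ are \emph{$(\nu,T)$-admissible} if $\bar s:=\delta_{J+1}-T\gamma_{J+1}>0$ and, with $\beta_j:=\gamma_j-\nu\delta_j$,
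\begin{equation}\label{E:adm}
\gamma_{j+1}\delta_{j+1}\le\beta_j(\delta_j-T\gamma_j),\qquad\gamma_{j+1}\le\gamma_j\le6\beta_j,\qquad1\le j\le J.
\end{equation}
\end{definition}

The first inequality is the condition of~\cite[Theorem~4]{dt} for strong convexity $\nu$ and smoothness $1/T$. We use it in two settings:
\begin{itemize}
\item[(a)] $\nu=\mu$, $T=1$ and $n'=1$;
\item[(b)] $\nu=(1+\eta)\mu$, $T=2(1+2\eta)n^2$ and $n'=n-2\lceil\eta n\rceil+2\ge(1-2\eta)n$, where the integer $n$ satisfies $4\nu n^2\le\eta^2$ and is at least a sufficiently large constant $n_0(\eta)$.
\end{itemize}
Each index $j$ will correspond to one coordinate in (a) and to a path of $n$ coordinates in (b). Quadratic chains have been combined with nonlinear terms in nonconvex lower bounds, see~\cite{cdhs2,zhou}. Here the construction has to preserve convexity and lose nothing in the leading constant. The additional variable $s$ below serves to attach a further function.

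\begin{theorem}\label{T:link}
In either setting, let $(\gamma_j,\delta_j)$ be $(\nu,T)$-admissible. There exist a function $F(x,s)=\frac12\ip{Hx}x+\Phi(x,s)$ on $\R^d\times\R$, with $\Phi$ Lipschitz and $C^\infty$, subspaces $\{0\}=E_0\subset\dots\subset E_{Jn'}=\R^d$, and vectors $b\in E_1$ and $x_*\in\R^d$, such that:
\begin{enumerate}
\item $F-\frac\mu2\|x\|^2$ is convex, $\mu I\preceq H\preceq(1+3\eta)I$ and $\nabla^2F\preceq(1+3\eta)I$.
\item $\nabla^2F$ is $\alpha$-H\"older with constant $CT^{-1}(T\gamma_{J+1})^{-\alpha}$.
\item $\nabla\Phi=0$ near the origin. For $k<Jn'$, we have $HE_k\subset E_{k+1}$, and $\nabla\Phi\in E_{k+1}\times\{0\}$ near $E_k\times\{0\}$.
\item $\|x_*\|^2=\sum_{j\le J}\delta_j^2$, $\|b\|\le C\gamma_1$, and $\nabla F(x_*,s)=(b,-\gamma_{J+1})$ for all $s\le\bar s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For property 2 it suffices to show that $\|\nabla^2\Phi\|\le C/T$ and that $\nabla^2\Phi$ is Lipschitz with constant $C/(T^2\gamma_{J+1})$.

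\emph{Setting (a).} Put $\ell=1+2\eta-\mu$ and $\omega_j=\eta\beta_j\gamma_j/\ell$. On $\R^{J+1}$ define a convex function and its Moreau envelope by
\begin{align*}
W(u)&=-\gamma_1u_1+\sum_{j=1}^J\chi_{\omega_j}\big(\beta_ju_j-\gamma_{j+1}u_{j+1}-(1+\eta)\beta_j\gamma_j/\ell\big),\\
V(y)&=\min_u\big\{W(u)+\tfrac\ell2\|y-u\|^2\big\}.
\end{align*}
Take $d=J$, $H=\mu I$, $\Phi(x,s)=V(x,s)+\gamma_1x_1$, $b=\gamma_1e_1$, $x_*=(\delta_1,\dots,\delta_J)$ and $E_k=\spn\{e_1,\dots,e_k\}$. The minimizing $u$ is characterized by $y=u+\nabla W(u)/\ell$ and is a nonexpansive function of $y$. Moreover,
\[
\nabla V(y)=\nabla W(u),\qquad\nabla^2V(y)=\ell I-\ell^2(\ell I+\nabla^2W(u))^{-1}.
\]
This gives property 1, and shows that $\nabla^2V$ inherits the Lipschitz constant of $\nabla^2W$. The $j$th hinge has third derivative at most $C/\gamma_j$, and hinges whose indices have the same parity involve disjoint variables. Property 2 follows.

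Let $k<J$, and let the coordinates $y_j$ with $j>k$ be small. Delete the hinges $j>k$ from $W$. The minimizer $u$ of the resulting problem satisfies $u_{k+1}\le y_{k+1}+\gamma_{k+1}/\ell$ and $u_j=y_j$ for $j>k+1$. All deleted hinges are closed at this point, so it solves the original problem as well. Hence $\nabla V(y)\in\spn\{e_1,\dots,e_{k+1}\}$, and $\nabla V(y)=-\gamma_1e_1$ if $k=0$. This is property 3.

Finally, let $u_j=(1+2\eta)\delta_j/\ell$ for $j\le J$ and $u_{J+1}=s+\gamma_{J+1}/\ell$. If $s\le\bar s$, then $u_{J+1}\le(1+2\eta)\delta_{J+1}/\ell$, so all hinges are open by~\eqref{E:adm}. Thus $\nabla W(u)=(-\mu x_*,-\gamma_{J+1})$ and $u+\nabla W(u)/\ell=(x_*,s)$, which gives property 4.

\emph{Setting (b).} Write $x=(x^1,\dots,x^J)$ with $x^j\in\R^n$. Let $m=\lceil\eta n\rceil$, $a_{J+1}=s$, and
\[
Q_j=\frac18\sum_{i<n}(x^j_i-x^j_{i+1})^2,\qquad
a_j=\frac{\sqrt n}m\sum_{i\le m}x^j_i,\qquad
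c_j=\frac{\sqrt n}m\sum_{i>n-m}x^j_i .
\]
Then $\nabla^2Q_j\preceq I$, and the linear forms $a_j,c_j$ have norm at most $\eta^{-1/2}$. Any two entries of $x^j$ differ by at most $\sqrt{8nQ_j}$, so
\begin{equation}\label{E:poincare}
(a_j-c_j)^2\le8n^2Q_j,\qquad\|x^j-a_j\mathbf1/\sqrt n\|^2\le8n^2Q_j .
\end{equation}
Fix a $C^\infty$ function $\psi$ that equals $t^2/2$ on $[-1,1]$ and whose second derivative has compact support and values in $[0,1]$. Put $\omega_j=2\eta n^2\beta_j\gamma_j$ and
\begin{gather*}
\Psi_j=4n^2\beta_j^2\,\psi\Big(\frac{a_j-c_j}{4n^2\beta_j}\Big),\qquad
\pi_j=\beta_ja_j-\gamma_{j+1}a_{j+1}-\Psi_j-2(1+\eta)n^2\beta_j\gamma_j,\\
\tfrac12\ip{Hx}x=\sum_{j=1}^J\Big((1+\eta)Q_j+\frac\nu2a_j^2\Big),\qquad
\Phi=\sum_{j=1}^J\chi_{\omega_j}(\pi_j).
\end{gather*}
To check convexity, write
\[
F=\sum_j\Big(\eta Q_j+\frac\nu2a_j^2\Big)+\sum_j(Q_j-\Psi_j)+\sum_j\big(\Psi_j+\chi_{\omega_j}(\pi_j)\big).
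\]
By~\eqref{E:poincare}, $\|x^j\|^2\le(1+\eta)(a_j^2+8n^2Q_j/\eta)$. Since $4\nu n^2\le\eta^2$, the first sum is a quadratic form that dominates $\frac\mu2\|x\|^2$. The second sum is convex by~\eqref{E:poincare} and $\psi''\le1$. The third is convex by~\eqref{E:smax}, because $\pi_j+\Psi_j$ is affine.

The first three derivatives of $\pi_j$ are bounded by $C\gamma_j$, $C/T$ and $C/(T^2\gamma_j)$, and $\omega_j\ge T\gamma_j^2/C$. So the second and third derivatives of the $j$th hinge are bounded by $C/T$ and $C/(T^2\gamma_j)$. Grouping the hinges by parity gives property 2. Since $C/T\le\eta$ for large $n_0$, it also completes property 1.

The subspaces $E_k$ are those spanned by the blocks $1,\dots,j-1$ and the first $i$ coordinates of block $j$, for $j\le J$ and $i\in\{0,m,m+1,\dots,n-m\}$, followed by $\R^d$. The matrix $H$ maps each into the next. As $\psi(t)\ge t-\frac12$, we have $\Psi_j\ge\beta_j(a_j-c_j)-2n^2\beta_j^2$, and so
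\[
c_j=a_{j+1}=0\quad\Longrightarrow\quad\pi_j\le-\omega_j .
\]
Near the subspace indexed by $(j,i)$, with $s$ near zero, the hinges $j,\dots,J$ are therefore closed. The others depend only on the earlier blocks and on $a_j$. This proves property 3.

Take $x_*^j=\delta_j\mathbf1/\sqrt n$ and $b=\gamma_1\nabla a_1$. At $x_*$ we have $a_j=c_j=\delta_j$, and $Q_j$ and $\Psi_j$ vanish together with their gradients. For $s\le\bar s$, all hinges are open by~\eqref{E:adm}. Property 4 now follows from $\nu\delta_j+\beta_j=\gamma_j$.
\end{proof}

\section{Lower complexity bounds}

The last phase uses the classical tridiagonal quadratic~\cite{nesterov}, with a linear term spread over about $\sqrt\kappa$ coordinates so that its norm is small.

\begin{lemma}\label{L:tail}
Let $\mu>0$, $r>0$ and $N\ge1$. There exist a matrix $\mu I\preceq H\preceq I$, a point $x_*$ and subspaces $\{0\}=E_0\subset\dots\subset E_N$ with $HE_k\subset E_{k+1}$ for $k<N$, such that
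\[
b:=Hx_*\in E_1,\qquad\|x_*\|\le r,\qquad\|b\|\le C\mu r,\qquad\dist(x_*,E_N)\ge re^{-\lambda_3N}/C .
\]
\end{lemma}

\begin{proof}
Let $\varrho=e^{-\lambda_3}$, $m=\lceil\mu^{-1/2}\rceil$ and $d=N+2m$. Let $H$ be tridiagonal, with diagonal entries $\frac{1+\mu}2=\frac{1-\mu}4(\varrho+\varrho^{-1})$ and off-diagonal entries $-\frac{1-\mu}4$, except that the last diagonal entry is lowered by $\frac{1-\mu}4\varrho$. Its spectrum lies in $[\mu,1]$ by Gershgorin's theorem. For $k\ge1$, let $E_k$ be spanned by the first $m+k$ coordinates.

Put $\varphi_i=1-(1-i/m)_+^2$ and $x_i=\varphi_i\varrho^i$. Then
\[
(Hx)_i=-\tfrac{1-\mu}4\varrho^i\big[\varrho(\varphi_{i+1}-2\varphi_i+\varphi_{i-1})+(\varrho^{-1}-\varrho)(\varphi_{i-1}-\varphi_i)\big].
\]
This vanishes for $i>m$ and has modulus at most $C\mu$ otherwise. Also $\|x\|^2\le Cm$ and $\dist(x,E_N)^2\ge m\varrho^{2d}\ge m\varrho^{2N}/C$. It remains to rescale $x$.
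\end{proof}

The functions constructed below have Hessian at most $(1+4\eta)I$, and we apply Theorem~\ref{T:reduction} with $L'=1+5\eta$. This is enough. Indeed, changing $L$ by the factor $1+5\eta$ changes $N_0$ and each $\lambda_i$ by a factor $1+O(\eta)$, and changes $r_1$ by a bounded factor. It also turns $\kappa\ge2$ into $\kappa\ge3/2$, as assumed.

\begin{proof}[Proof of the lower bound in Theorem~\ref{T:main}]
Let $\Gamma$ be a large constant depending on $\eta$ and $\alpha$. Each $1/\lambda_i$ is of order $\sqrt\kappa$. At a cost of $C\sqrt\kappa$, we may thus assume $R\ge\Gamma\eps$ and replace $r_1,r_2$ by $\max\{r_1,\Gamma\eps\}$ and $\max\{r_2,\Gamma\eps\}$.

\emph{The three pieces.} For $i=1$ use setting (a). For $i=2$ use setting (b) with $n=\lfloor\eta/(2\sqrt\nu)\rfloor$. In each case put $t=\sqrt{\nu T}$, and let $J$ be the largest integer with $\Gamma r_i(1-t)^{-J}\le r_{i-1}/2$. Omit piece $i$ if $J<1$, and omit piece 2 also if $n<n_0$. In the latter case $\kappa$, and hence $r_1/r_2$, is bounded. So the term of $\mathcal N$ belonging to an omitted piece is at most $C\sqrt\kappa$.

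For a retained piece, take the geometric sequences of~\cite{dt},
\[
\delta_j=\sqrt t\,\Gamma r_i(1-t)^{j-J-1},\qquad\gamma_j=\nu\delta_j/t .
\]
They are admissible, since $\beta_j=\gamma_{j+1}$, $\delta_j-T\gamma_j=\delta_{j+1}$ and $1-t\ge1/6$. Let $F_i,b_i,x_*^i$ be given by Theorem~\ref{T:link}, and write $\bar\gamma_i$, $\bar s_i$ and $N_i$ for $\gamma_{J+1}$, $\bar s$ and $Jn'$. Then
\begin{equation}\label{E:scales}
\|x_*^i\|\le\delta_1/\sqrt t\le r_{i-1}/2,\qquad
\bar\gamma_i\ge\mu\Gamma r_i,\qquad
\bar\gamma_i\bar s_i\ge\mu\Gamma^2r_i^2/6 .
\end{equation}
For $i=1$ we have $-\log(1-t)=\lambda_1$. For $i=2$ we have $1/C\le t\le\eta$ and $t=(1+O(\eta))n\lambda_2$. In both cases,
\begin{equation}\label{E:length}
N_i\ge(1-O(\eta))\lambda_i^{-1}\log(r_{i-1}/r_i)-C\sqrt\kappa .
\end{equation}
The H\"older constants of $\nabla^2F_1$ and $\nabla^2F_2$ are at most $C(\mu^{3/4}\Gamma r_1)^{-\alpha}$ and $C\mu(\Gamma r_2)^{-\alpha}$, with $C$ independent of $\Gamma$. A retained piece has $r_i<R$, and so $r_i\ge\hat r_i$. Both constants are therefore finite and at most $C\Gamma^{-\alpha}M$.

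Piece 3 consists of $H_3,b_3,x_*^3$ from Lemma~\ref{L:tail}, with $r=r_2/2$ and with the largest $N=N_3$ for which the distance bound exceeds $\eps$. For large $\Gamma$ we have $N_3\ge1$, and~\eqref{E:length} holds for $i=3$. Note that $\|b_i\|\le C\mu r_{i-1}$ for $i=2,3$, with $C$ independent of $\Gamma$.

\emph{Joining the pieces.} Let $i_0$ be the first retained index, and let $i^+$ be the retained index that follows $i$. Give each retained piece its own variable $x^i$, and define
\[
f=-\ip{b_{i_0}}{x^{i_0}}+\sum_{i<3\text{ retained}}F_i\Big(x^i,\frac{\ip{b_{i^+}}{x^{i^+}}}{\bar\gamma_i}\Big)+\frac12\ip{H_3x^3}{x^3}.
\]
For large $\Gamma$, \eqref{E:scales} gives $\|b_{i^+}\|\le\eta\bar\gamma_i$ and $\ip{b_{i^+}}{x_*^{i^+}}\le\bar\gamma_i\bar s_i$. By the first inequality and properties 1 and 2, $f$ is $\mu$-strongly convex, $\nabla^2f\preceq(1+3\eta)(1+\eta^2)I$, and the H\"older constant of $\nabla^2f$ is less than $M$. By the second inequality and property 4, the gradient of $f$ in $x^i$ at $x_*=(x_*^i)_i$ is $-b_i+b_i=0$. So $x_*$ is the minimizer, and $\|x_*\|\le R$.

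Concatenate the subspaces of the retained pieces. By property 3, and because each $b_i$ lies in the first nonzero subspace of its piece, $f$ is a stable zero-chain of length $\sum N_i$. Its last subspace is at distance more than $\eps$ from $x_*$. Theorem~\ref{T:reduction} and~\eqref{E:length} finish the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{T:convex}]
Here $\mu=\nu=0$. Let $J\ge\eta^{-2}$ and take
\[
\delta_j=\delta=R/\sqrt{J+1},\qquad\gamma_j=\delta/(Tk_j),\qquad k_j=(1+\eta)j+1/\eta .
\]
These sequences are admissible because $k_{j+1}\ge k_j+1+1/(k_j-1)=k_j^2/(k_j-1)$. Define
\[
f(x,s)=F(x,s)-\ip bx+\gamma_{J+1}\chi_{\eta\bar s}\big(s-(1-\eta)\bar s\big).
\]
The last term has second derivative at most $C/(TJ)$ and obeys the H\"older bound in property 2. The function $f$ is a stable zero-chain on the subspaces $E_k\times\{0\}$. By property 4, it is minimized at $(x_*,\bar s)$, a point of norm at most $R$, and its minimum on $\{s=0\}$ is attained at $(x_*,0)$. The two values differ by at least
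\[
(1-\eta)\gamma_{J+1}\bar s\ge(1-O(\eta))R^2/(TJ^2).
\]

In setting (a) we may thus take $J=(1-O(\eta))N_0$. The H\"older constant is at most $C(N_0^{3/2}/R)^\alpha$, which is eventually less than $M$ in the first regime. In setting (b), fix $J=\lceil\eta^{-2}\rceil$ and take $Jn=(1-O(\eta))N_0/\sqrt2$. The H\"older constant is at most $CN_0^{-2}R^{-\alpha}$, which is eventually less than $M$ in the second regime.

For the third regime, use the quadratic $\frac18[(x_1-\delta)^2+\sum_{i\le N}(x_i-x_{i+1})^2]$ on $\R^{N+1}$, with $\delta=R/\sqrt{N+1}$. Its minimum is zero, and it is at least $R^2/(8(N+1)^2)$ where $x_{N+1}=0$. In each case, apply Theorem~\ref{T:reduction} and let $\eta\to0$.
\end{proof}

\section{Upper complexity bounds}

We keep $L=1$. The main task is the middle phase. Our method for it places runs of the leapfrog integrator inside an accelerated proximal scheme in the style of Monteiro and Svaiter~\cite{ms}. The energy identity behind it is classical in geometric integration~\cite{hlw}. Related uses in optimization include Hamiltonian descent~\cite{wang}, Verlet energies for the heavy-ball method~\cite{verlet}, and the trapezoidal-rule analysis of Marumo and Takeda~\cite{marumo} for nonconvex problems.

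In Sections~\ref{S:steps} and~\ref{S:scheme} and in Appendices~\ref{A:flat} and~\ref{A:count}, an integer $n\ge4$ is fixed, and the constants in $O(\cdot)$ depend only on $n$.

\subsection{A fast step and a safe step}\label{S:steps}

Let $h$ be convex with a $1$-Lipschitz gradient, and put $D(w,y)=h(w)-h(y)-\ip{\nabla h(y)}{w-y}$. The standard inequality
\begin{equation}\label{E:coco}
\|\nabla h(w)-\nabla h(y)\|\le\sqrt{2D(w,y)}
\end{equation}
implies that $w\mapsto\sqrt{2D(w,y)}$ is $1$-Lipschitz.

For $\Lambda\ge2$, call $y$ a \emph{$\Lambda$-point for $w$} if $\|y+\Lambda\nabla h(y)-w\|\le\|\nabla h(y)\|$. One can be found with at most $c_0\sqrt\Lambda\log\Lambda$ calls, where $c_0$ is absolute. To see this, let $\hat y$ minimize $\Lambda h+\frac12\|\cdot-w\|^2$ and put $G=\|\nabla h(\hat y)\|$, so that $\|w-\hat y\|=\Lambda G$. By~\eqref{E:item}, that many calls give $\|y-\hat y\|\le G/(\Lambda+2)$. Then $\|y+\Lambda\nabla h(y)-w\|\le\frac{\Lambda+1}{\Lambda+2}G\le\|\nabla h(y)\|$.

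Each of the following steps takes a point $x$ and a velocity $v$. It returns a point $x^+$, an \emph{anchor} $y$ with gradient $g=\nabla h(y)$, and an affine function $\ell\le h$ with slope $\bar g$.

\begin{oframed}
\noindent\textbf{Fast step.} Let $y$ be a $6(n+1)$-point for $x+(n+1)v$. Put $u=(y-x)/(n+1)$ and $p=v-6g$. Writing $g_i=\nabla h(a_i)$, compute
\[
a_1=x+u,\quad a_2=a_1+p,\quad a_{i+1}=2a_i-a_{i-1}-4g_i\ \ (2\le i<n),\quad x^+=a_n-g_n .
\]
Let $\ell$ be the average of the tangents of $h$ at $y,a_2,\dots,a_{n-1},a_n$, with weights proportional to $6,4,\dots,4,2$. These numbers sum to $4n$.

\medskip
\noindent\textbf{Safe step.} Let $y$ be an $8n^2$-point for $x+2nv$. Put $x^+=(x+y)/2$, and let $\ell$ be the tangent of $h$ at $y$.
\end{oframed}

For either step put $\sigma^2=D(x,y)+\|g\|^2$. Given $\tau\in(0,\frac14]$, the step is \emph{accepted} if
\begin{equation}\label{E:test}
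h(x^+)\le(1-\tau)h(x)+\tau\ell(x)+n\ip{\bar g}v-2n^2\|\bar g\|^2-\frac{\sigma^2}{4(n+1)} .
\end{equation}
A fast step and its test take at most $n+c_1\sqrt n\log n$ calls, with $c_1$ absolute. A safe step takes $O(1)$ calls.

\begin{lemma}\label{L:apriori}
The safe step is always accepted. For both steps,
\[
x^+=x+nv+O(\sigma),\qquad\bar g=O(\sigma),\qquad h(x)-\ell(x)=O(\sigma^2).
\]
In the fast step, $\xi_i:=a_i-x-iu=O(\sigma)$ for $1\le i\le n$.
\end{lemma}

\begin{proof}
In the safe step, $h(x)-\ell(x)=D(x,y)$ and $D(x^+,y)\le\frac12D(x,y)$. Hence
\[
h(x^+)-h(x)\le\ip g{x^+-x}-\tfrac12D(x,y)\le n\ip gv-(4n^2-\tfrac12)\|g\|^2-\tfrac12D(x,y),
\]
which implies~\eqref{E:test}. The estimates for this step are immediate.

In the fast step, $\xi_1=0$ and $\|\xi_2\|=\|p-u\|\le\|g\|/(n+1)$. The function $\hat h=D(\cdot,y)$ is at most $\sigma^2$ on the segment $[x,y]$, so $\|g_i\|\le3\sigma+\|\xi_i\|$ by~\eqref{E:coco}. The recurrence $\xi_{i+1}=2\xi_i-\xi_{i-1}-4g_i$ then gives $\xi_i,g_i=O(\sigma)$, and with them the first two estimates. By convexity, $\ip{\nabla\hat h(a_i)}u\le\hat h(a_i+u)=O(\sigma^2)$. Therefore
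\[
0\le D(x,a_i)=\hat h(x)-\hat h(a_i)+\ip{\nabla\hat h(a_i)}{iu+\xi_i}\le O(\sigma^2).
\]
Finally, $h(x)-\ell(x)$ is an average of these quantities and $D(x,y)$.
\end{proof}

The next lemma is the key to the threshold $\hat r_1$. It places no bound on $\|v\|$, so consecutive iterates may be much farther apart than the length $\rho$ on which the Hessian is controlled. Convexity makes up for this: along a line on which $h$ is nearly affine, it forces the Hessian to be nearly constant.

\begin{lemma}\label{L:flat}
There are $\delta,\tau_0\in(0,\frac14]$, depending only on $n$, with the following property. Put $S=\lceil\delta^{-2}\rceil$. The fast step is accepted if $\tau\le\tau_0$, $h$ is $C^2$, and for some $\rho>0$
\begin{gather}
\|\nabla^2h(w)-\nabla^2h(w')\|\le\delta^2\quad\text{whenever }\|w-w'\|\le\rho,\label{E:osc}\\
\sigma\le\delta\rho,\qquad D(x+iu,y)\le\rho^2\quad\text{for all integers }|i|\le S+n+1.\label{E:flat}
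\end{gather}
\end{lemma}

The proof is in Appendix~\ref{A:flat}.

\subsection{The accelerated scheme}\label{S:scheme}

Let $k_0$ be a large integer, and let $0\le\mu\le\mu_0$, where first $k_0$ and then $\mu_0>0$ are chosen depending only on $n$. Put
\[
\theta=2n\sqrt{2(1-1/n)\mu},\qquad A_k=\frac{\sinh^2(\theta k/2)}{\theta^2},\qquad\tau_k=\theta\coth(\theta k/2).
\]
For $\mu=0$ this means $A_k=k^2/4$ and $\tau_k=2/k$. Since $\tau_k\le\theta+2/k$, the numbers $\tau_k$ with $k>k_0$ can be made as small as we wish.

\begin{oframed}
\noindent\textbf{The scheme.} Let $z_{k_0}$ be the starting point. Obtain $x_{k_0}$ from it by $4n^3k_0^2$ gradient steps of size $1$. For $k>k_0$, put
\[
h_k=f-\frac\mu2\|\cdot-z_{k-1}\|^2,\qquad v_k=\frac{\tau_k}n(z_{k-1}-x_{k-1}).
\]
Try the fast step for $h_k$ from $(x_{k-1},v_k)$ with $\tau=\tau_k$. If it is rejected, use the safe step instead. Set $x_k=x^+$ and $z_k=z_{k-1}-4n^2\bar g/\tau_k$.
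\end{oframed}

We write $y_k$ and $\sigma_k$ for the anchor and the value of $\sigma$ of the accepted step.

\begin{lemma}\label{L:potential}
On $\mathcal H^{\mu,1,\infty}_R$ the scheme satisfies $\sum_kk^2\sigma_k^2=O(R^2)$ and $\|z_k-x_*\|\le4Re^{-\theta k/2}$. If $\mu=0$, then also $f(x_k)-f_*\le(1+2/n)R^2/(2n^2k^2)$.
\end{lemma}

\begin{proof}
Let $\tilde f=f-f_*-\frac\mu2\|\cdot-x_*\|^2\ge0$. Fix $k$, and abbreviate $x=x_{k-1}$, $z=z_{k-1}$, $v=v_k$, $\tau=\tau_k$ and $e=z-x_*$. In~\eqref{E:test} we have $\tau\ell(x)+n\ip{\bar g}v=\tau\ell(z)$.

The function $h_k-\tilde f$ is affine with slope $\mu e$. Subtracting it from $\ell$ leaves an affine minorant of $\tilde f$. This minorant is nonpositive at $x_*$, so its value at $z$ is at most $\ip{\bar g-\mu e}e$. Thus~\eqref{E:test} gives
\[
\tilde f(x_k)\le(1-\tau)\tilde f(x)+\tau\ip{\bar g-\mu e}e+\mu\ip e{x+nv-x_k}-2n^2\|\bar g\|^2-\frac{\sigma_k^2}{4(n+1)} .
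\]
By Lemma~\ref{L:apriori}, the third term is at most $\sigma_k^2/(8(n+1))+O(\mu^2)\|e\|^2$. Since $\tau\ge\theta\ge\sqrt\mu$, the coefficient $O(\mu^2)$ is at most $\tau\mu/n$ when $\mu_0$ is small. Expanding $\|z_k-x_*\|^2$, we obtain
\[
\tilde f(x_k)+\frac{\tau^2}{8n^2}\|z_k-x_*\|^2\le(1-\tau)\tilde f(x)+\frac{\tau^2-\tau\theta^2}{8n^2}\|e\|^2-\frac{\sigma_k^2}{8(n+1)} .
\]
Now $A_k\tau_k^2=1+\theta^2A_k=\cosh^2(\theta k/2)$. Also $A_k(1-\tau_k)\le A_{k-1}$, because $A_k$ is convex in $k$ with derivative $A_k\tau_k$. Multiplication by $A_k$ therefore shows that
\[
P_k:=A_k\tilde f(x_k)+\frac{1+\theta^2A_k}{8n^2}\|z_k-x_*\|^2
\qquad\text{satisfies}\qquad
P_k\le P_{k-1}-\frac{A_k\sigma_k^2}{8(n+1)} .
\]
The standard bound for gradient descent gives $\tilde f(x_{k_0})\le R^2/(8n^3k_0^2)$. For small $\mu_0$ we have $A_{k_0}\le k_0^2$ and $\theta^2A_{k_0}\le1/n$. So $P_{k_0}\le(1+2/n)R^2/(8n^2)$. All claims follow, using $A_k\ge k^2/4$.
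\end{proof}

\begin{lemma}\label{L:count}
If in addition $f$ is $C^2$ and satisfies~\eqref{E:osc}, then the entire infinite run of the scheme rejects only $O(1+(R/\rho)^{2/3})$ fast steps.
\end{lemma}

The proof is in Appendix~\ref{A:count}. For finite $M$ we may take $\rho=(\delta^2/M)^{1/\alpha}$. Reaching iteration $k$ costs at most $k(n+c_1\sqrt n\log n)$ calls, plus $O(1)$ for the initialization and for each rejection. Choosing $n$ large in terms of $\eta$ therefore proves the following.

\begin{theorem}\label{T:middle}
For every $\eta>0$ and $\alpha\in(0,1]$ there are $\mu_0,C>0$ such that, for $0\le\mu\le\mu_0$ and $M<\infty$, the scheme has the following guarantees on $\mathcal H^{\mu,1,M}_R$. Put $K=C(1+(MR^\alpha)^{2/(3\alpha)})$.
\begin{enumerate}
\item If $\mu=0$, it reaches $f(x_k)-f_*\le\eps$ within $(1+\eta)R/\sqrt{2\eps}+K$ calls.
\item If $\mu>0$ and $\eps\le R$, it reaches $\|z_k-x_*\|\le\eps$ within $(1+\eta)\lambda_2^{-1}\log(4R/\eps)+K$ calls.
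\end{enumerate}
Neither the scheme nor the stopping index $k$ depends on $M$.
\end{theorem}

\subsection{Combining the three phases}

For the last phase we use a polynomial approximation of the Newton step. Suppose $\|z-x_*\|\le r$ and $Mr^\alpha\le1$, and let $H=\nabla^2f(z)$. Then $\nabla f(z)=H(z-x_*)+e$ with $\|e\|\le Mr^{1+\alpha}$. For a polynomial $P(t)=1-t\,p(t)$ of degree $k$, the point $y=z-p(H)\nabla f(z)$ satisfies
\begin{equation}\label{E:newton}
y-x_*=P(H)(z-x_*)-p(H)e .
\end{equation}
A difference quotient of the gradient over a length $\zeta r$ approximates a product $Hw$ with error at most $\zeta^\alpha\|w\|$. So $k$ calls compute $y$ up to any prescribed multiple of $r$, with $\zeta$ chosen independently of $M$.

\begin{proof}[Proof of the upper bound in Theorem~\ref{T:main}]
The method maintains a point $z$ and a valid bound $r\ge\|z-x_*\|$. Let $B$ be a large constant. Each of the following procedures looks for a point $y$ with $\|y-x_*\|\le e^{-B}r$. Procedure $i$ is stopped after $(1+\eta)B/\lambda_i+C_0\sqrt\kappa$ calls, where $C_0$ depends on $\eta$ and $\alpha$ but not on $B$.
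\begin{enumerate}
\item ITEM. It always succeeds, by~\eqref{E:item}.
\item The scheme of Theorem~\ref{T:middle}, used only if $\mu\le\mu_0$. It succeeds if $r\le\hat r_1$, because then $(Mr^\alpha)^{2/(3\alpha)}\le\sqrt\kappa$.
\item The step~\eqref{E:newton} with the Chebyshev polynomial for $[\mu,1]$ of degree $k=\lceil(B+\log8)/\lambda_3\rceil$. On that interval $|P|\le2e^{-\lambda_3k}$ and $|p|\le2/\mu$. So it succeeds if $Mr^\alpha\le e^{-B}\mu/8$, that is, if $r$ is below a constant multiple of $\hat r_2$.
\end{enumerate}

A candidate $y$ is checked as follows. With $O(\sqrt\kappa)$ calls, ITEM gives $y'$ such that $\|y'-x_*\|\le\frac13\|y-x_*\|$. Then
\[
2\|y'-x_*\|\le\|y-y'\|\le\tfrac43\|y-x_*\| .
\]
If $\|y-y'\|\le2e^{-B}r$, we update $(z,r)$ to $(y',e^{-B}r)$. Otherwise, or if no candidate was produced, we record a failure. The bound $r$ stays valid, and a successful procedure always passes the check. Choose $B$ so that procedure $i$ and its check cost at most $(1+2\eta)B/\lambda_i$ calls. We have $\lambda_1\le\lambda_3$, and after decreasing $\mu_0$ we have $\lambda_1\le\lambda_2\le\lambda_3$ whenever procedure 2 is used.

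The method runs in rounds of $m=\lceil1/\eta\rceil$ updates until $r\le\eps$. Each round starts with procedure 3, and moves to the next lower available procedure after each failure. If procedure $i$ is guaranteed to succeed at the start of a round, it remains so, and the round costs at most $(m+2)(1+2\eta)B/\lambda_i$ calls. Each round decreases $\log r$ by $mB$.

Among the rounds that start with $r\in(r_i,r_{i-1}]$, procedure $i$ is guaranteed in all but a bounded number. This includes the case $i=2$ with $\mu>\mu_0$, where $r_1/r_2$ is bounded. Summation gives at most $(1+2\eta)^2\mathcal N+C\sqrt\kappa$ calls, and it remains to rescale $\eta$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{T:convex}]
OGM covers the first regime. Theorem~\ref{T:middle} covers the second, where $K=o(N_0)$.

In the third regime, let $N$ be of order $N_0$, and apply~\eqref{E:newton} at $x_0$ with the polynomial of degree $N$
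\[
P(t)=\frac{\sin\big((2N+1)\arcsin\sqrt t\big)}{(2N+1)\sqrt t}.
\]
On $[0,1]$ we have $|P|\le1$ and $tP^2\le(2N+1)^{-2}$. Markov's inequality for polynomials gives $|p|\le2N^2$, and so $tp^2=(1-P)p\le4N^2$. Since $\|e\|=o(R/N^2)$, we get $\|y-x_*\|\le2R$ and $\|H^{1/2}(y-x_*)\|\le(1+o(1))R/(2N)$. On the segment $[x_*,y]$, the Hessian differs from $H$ by $o(N^{-2})$. Hence $f(y)-f_*\le(1+o(1))R^2/(8N^2)$.
\end{proof}

\section{Conclusion}

For H\"older Hessians, the rate of Drori and Taylor and the Chebyshev rate are the first and last phases of one law, with a third rate between them. To leading order and in unrestricted dimension, randomization gains nothing and ignorance of $M$ costs nothing.

Unlike the distance bound of~\cite{dt}, our results are not exact for a given number of calls. Theorem~\ref{T:convex} does not give the constant at the two transitions, and in Theorem~\ref{T:main} their effect is absorbed by the error terms. We have not optimized the constants $C$ or the dimension of the hard instances. The methods use function values and exact arithmetic, and we make no claim about their practical speed. It would be interesting to know whether a fixed-step method can attain the middle rate all the way up to $\hat r_1$, and whether bounds on higher derivatives create further phases.

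\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{T:reduction}}\label{A:reduction}

\paragraph{The instance.} We work in $\R^{d\times p}$ with the Frobenius norm, where $p$ is large. Fix a unit vector $u\in\R^p$. With $A=1+\sup\|\nabla\Phi\|$ and a large $w$, define
\[
B(X)=A\big(\sqrt{w^2+\|X\|^2}-2w\big),\qquad
\hat f(X)=\tfrac12\ip{HX}X+\Phi(Xu)+\chi_w\big(B(X)-\Phi(Xu)\big).
\]
This function is $\mu$-strongly convex by~\eqref{E:smax}. Write $\hat\Phi(X)=\Phi(Xu)$, $\vartheta=\chi_w'(B-\hat\Phi)\in[0,1]$ and $Z=\nabla B-\nabla\hat\Phi$. Then
\[
\nabla^2\hat f=H+(1-\vartheta)\nabla^2\hat\Phi+\vartheta\nabla^2B+\chi_w''(B-\hat\Phi)\,Z\otimes Z .
\]
Uniformly in $p$, the function $\vartheta$ is $O(1/w)$-Lipschitz, and the last two terms have norm and Lipschitz constant $O(1/w)$. So $\nabla^2\hat f\preceq(L+O(1/w))I$, and its H\"older constant is at most $M+O(w^{-\alpha})$.

Fix $w$ so large that these bounds are below $L'$ and $M'$ and that the hinge is closed at $x_*u^\top$. This point then minimizes $\hat f$, with value $f_*$. There is a $K$, independent of $p$, such that $\|X\|>K$ implies $\vartheta=1$, $\|X-x_*u^\top\|>\eps$ and $\hat f(X)>f_*+\eps$.

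\paragraph{The queries.} Run a method with $N$ calls on $\hat f\circ U$, where $U$ is a Haar-distributed orthogonal map, and condition on the method's random seed. Let $X_0,\dots,X_{N-1}$ be the images under $U$ of its queries, and $X_N$ the image of its output. We expose $U$ gradually, revealing $X_k$ and then $U^\top\nabla\hat f(X_k)$. These determine the oracle's answer.

Let $S_k$ be the span of $X_j$ and $\nabla\hat f(X_j)$ for $j<k$. Given what was revealed before step $k$, the map $U^\top$ is known on $S_k$ and is uniformly distributed among the orthogonal maps with that restriction. So $X_k$ is a vector of $S_k$ plus a multiple of a uniformly distributed unit vector of $S_k^\perp$. We generate the latter by projecting a fresh standard Gaussian matrix $G_k$ onto $S_k^\perp$ and normalizing. Thus
\[
X_k\in S_k+\spn\{G_k\},\qquad\text{with }G_0,\dots,G_N\text{ independent}.
\]

\paragraph{The induction.} Let $Y\subset\R^p$ be spanned by the rows of $G_0,\dots,G_N$, and let $\zeta$ be the norm of the projection of $u$ onto $Y$. Then $\mathbb E\zeta^2\le d(N+1)/p$. Let $\mathcal K_k$ be the space of sums of a matrix $xu^\top$, with $x\in E_k$, and a matrix whose rows lie in $Y$. If $X\in\mathcal K_k$ and $\Pi$ is the projection onto $E_k^\perp$, then the rows of $\Pi X$ lie in $Y$. Hence
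\begin{equation}\label{E:leak}
\dist(Xu,E_k)=\|\Pi Xu\|\le\zeta\|X\| .
\end{equation}
The gradient $\nabla\hat f(X)$ equals $HX+(1-\vartheta)\nabla\Phi(Xu)u^\top$ plus a multiple of $X$. If $\|X\|>K$, the term containing $\nabla\Phi$ vanishes. If $\|X\|\le K$, then~\eqref{E:leak} and compactness give $\nabla\Phi(Xu)\in E_{k+1}$, provided $\zeta\le\zeta_0$ for some $\zeta_0>0$ independent of $p$. So, when $\zeta\le\zeta_0$, the gradient maps $\mathcal K_k$ into $\mathcal K_{k+1}$ for $k<N$. By induction, $S_k\subset\mathcal K_k$ and $X_k\in\mathcal K_k$ for all $k\le N$.

If $\|X_N\|>K$, the method fails. Otherwise $X_Nu$ is within $K\zeta$ of $E_N$, while $\|X_N-x_*u^\top\|\ge\|X_Nu-x_*\|$ and $\hat f(X_N)\ge f(X_Nu)$. After decreasing $\zeta_0$, the method fails in this case too. For large $p$, the event $\zeta\le\zeta_0$ has probability greater than $1/2$. Averaging over the seed, we find a fixed $U$ on which the method fails with probability greater than $1/2$. \qed

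\section{Proof of Lemma~\ref{L:flat}}\label{A:flat}

Let $\hat h=D(\cdot,y)\ge0$ and $w_i=x+iu$, so that $w_{n+1}=y$. The constants in this proof do not depend on $\delta$. If $\sigma=0$, then $h$ is constant on $[x,y]$, and by Lemma~\ref{L:apriori} the test~\eqref{E:test} holds with equality. Assume $\sigma>0$.

\subsection{The gradient changes by nearly equal increments along the line}

Put $q_i(\xi)=\hat h(w_i+\xi)-\hat h(w_{i-1}+\xi)$. By convexity, this is nondecreasing in $i$. Let $\|\xi\|\le\rho$ and $1\le i\le n+1$. By~\eqref{E:flat} and the Lipschitz property of $\sqrt{2\hat h}$, we have $\hat h(w_{i\pm S}+\xi)\le3\rho^2$. Summing over the $S$ increments on either side of $w_i$ gives
\[
-\hat h(w_{i-S}+\xi)\le Sq_i(\xi)\le\hat h(w_{i+S}+\xi),\qquad\text{so}\qquad|q_i(\xi)|\le3\delta^2\rho^2 .
\]
By~\eqref{E:osc}, $\|\nabla^2q_i(\xi)-\nabla^2q_i(0)\|\le2\delta^2$. The second differences $q_i(\rho e)+q_i(-\rho e)-2q_i(0)$, for unit vectors $e$, then show that $\|\nabla^2q_i(0)\|\le14\delta^2$. Hence $\|\nabla^2q_i(\xi)\|\le16\delta^2$.

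For $1\le i\le n$, the function $q_{i+1}-q_i$ is nonnegative, and its value at $0$ is at most $\hat h(w_{i+1})+\hat h(w_{i-1})\le2\sigma^2$. Moving a distance $\sigma/\delta\le\rho$ against its gradient at $0$ yields
\[
0\le2\sigma^2-\frac\sigma\delta\|\nabla q_{i+1}(0)-\nabla q_i(0)\|+16\sigma^2 .
\]
With $b=\nabla q_1(0)$, and for small $\delta$, we conclude that
\begin{equation}\label{E:incr}
\nabla q_i(\xi)=b+O(\delta\sigma)\qquad\text{for }1\le i\le n+1\text{ and }\xi=O(\sigma).
\end{equation}

\subsection{The trapezoidal rule}

Put $\hat g_i=g_i-g=\nabla\hat h(a_i)$ and $\Delta_i=a_{i+1}-a_i=u+\xi_{i+1}-\xi_i$. For $2\le i\le n$, we pass from $a_{i-1}$ to $a_i$ through the point $a_i-u=w_{i-1}+\xi_i$.

The first leg has length $O(\sigma)$, so by~\eqref{E:osc} the trapezoidal rule on it has error $O(\delta^2\sigma^2)$. The gradient at its end is $\hat g_i-b+O(\delta\sigma)$, by~\eqref{E:incr}. On the second leg, convexity bounds the increase of $\hat h$ by $\ip{\hat g_i}u$. Together,
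\[
\hat h(a_i)-\hat h(a_{i-1})\le\tfrac12\ip{\hat g_{i-1}+\hat g_i}{\Delta_{i-1}}+\tfrac12\ip{\hat g_i-\hat g_{i-1}}u-\tfrac12\ip b{\xi_i-\xi_{i-1}}+O(\delta\sigma^2).
\]
The second and third terms telescope, and $\xi_1=0$. Moreover, by convexity, \eqref{E:incr} and $q_{n+1}(0)\le0$,
\[
\ip{\hat g_n}u\le q_{n+1}(\xi_n)\le\ip b{\xi_n}+O(\delta\sigma^2).
\]
Summing over $i$ and restoring the affine part of $h$, we get
\begin{equation}\label{E:trap}
h(a_n)-h(a_1)\le\mathcal T+\tfrac12\ip{g-g_1}u+O(\delta\sigma^2),\qquad
\mathcal T:=\frac12\sum_{i=1}^{n-1}\ip{g_i+g_{i+1}}{\Delta_i}.
\end{equation}

\subsection{The energy balance}

For $2\le i<n$, the relation $\Delta_i=\Delta_{i-1}-4g_i$ gives
\[
\tfrac12\ip{g_i}{\Delta_{i-1}+\Delta_i}=\tfrac18\|\Delta_{i-1}\|^2-\tfrac18\|\Delta_i\|^2 .
\]
Also $\Delta_1=p=v-6g$ and $\Delta_{n-1}-2g_n=v-4n\bar g$. Therefore
\begin{align*}
\mathcal T&=\tfrac12\ip{g_1}p+\tfrac18\|p\|^2-\tfrac18\|v-4n\bar g\|^2+\tfrac12\|g_n\|^2\\
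&=n\ip{\bar g}v-2n^2\|\bar g\|^2+\tfrac12\|g_n\|^2-\tfrac12\ip{3g-g_1}p-\tfrac92\|g\|^2 .
\end{align*}
The descent lemma gives $h(x^+)\le h(a_n)-\frac12\|g_n\|^2$. Convexity of $\hat h$ on $[x,y]$ gives $h(a_1)-h(x)\le\ip gu-D(x,y)/(n+1)$. Adding these to~\eqref{E:trap},
\[
h(x^+)-h(x)\le n\ip{\bar g}v-2n^2\|\bar g\|^2+\tfrac12\ip{3g-g_1}{u-p}-\tfrac92\|g\|^2-\frac{D(x,y)}{n+1}+O(\delta\sigma^2).
\]
By~\eqref{E:coco} and $\|u-p\|\le\|g\|/(n+1)$, the third term on the right is at most $\big(\frac54\|g\|^2+\frac12D(x,y)\big)/(n+1)$. Hence
\[
h(x^+)\le h(x)+n\ip{\bar g}v-2n^2\|\bar g\|^2-\frac{\sigma^2}{2(n+1)}+O(\delta\sigma^2).
\]
Since $\tau(h(x)-\ell(x))=O(\tau\sigma^2)$, this implies~\eqref{E:test} once $\delta$ and $\tau_0$ are small. \qed

\section{Proof of Lemma~\ref{L:count}}\label{A:count}

Let $W=S+3n+3$. Fix $k>k_0+W$, and put $\Sigma=\max_{|j-k|\le W}\sigma_j$. We show that the fast step tried at iteration $k$ is accepted if $\Sigma/\rho$ is small. The functions $h_j$ differ by affine functions, so they all have the same divergence $D$, and they all satisfy~\eqref{E:osc}.

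\paragraph{The iterates stay near a line.} By Lemma~\ref{L:apriori} and the definition of the scheme,
\[
x_j=x_{j-1}+nv_j+O(\sigma_j),\qquad v_{j+1}=\frac{\tau_{j+1}}{\tau_j}(1-\tau_j)v_j+O(\sigma_j).
\]
Here $j/(j+1)\le\tau_{j+1}/\tau_j\le1$. If $k_0$ is large and $\mu_0$ is small, it follows that $v_j=s_jv_k+O(\Sigma)$ for $|j-k|\le W$, with $s_j\in[\frac12,2]$. Put $w(t)=x_{k-1}+tv_k$, $t_k=0$ and $t_{j+1}=t_j+ns_j$. Then
\[
x_{j-1}=w(t_j)+O(\Sigma),\qquad y_j=w(t_j+m_js_j)+O(\Sigma),
\]
where $m_j=n+1$ for a fast step and $m_j=2n$ for a safe step.

\paragraph{The function is nearly affine on this line.} Let $I_j=[t_j,t_{j+1}+\frac12]$. For $t\in I_j$, the point $w(t)$ is within $O(\Sigma)$ of the segment $[x_{j-1},y_j]$, on which $D(\cdot,y_j)\le\sigma_j^2$. Thus $D(w(t),y_j)=O(\Sigma^2)$ on $I_j$.

The difference $D(w(t),y_j)-D(w(t),y_{j+1})$ is affine in $t$. It is $O(\Sigma^2)$ on $I_j\cap I_{j+1}$, an interval of length $\frac12$, and hence on the union of all the $I_j$. Summing these differences gives
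\begin{equation}\label{E:line}
D(w(t),y_k)=O(\Sigma^2)\qquad\text{for }|t|\le W .
\end{equation}

\paragraph{The trial step satisfies~\eqref{E:flat}.} Let $y,g,u,\sigma$ belong to the fast step tried at iteration $k$, and put $\bar w=w(n+1)$. By~\eqref{E:coco} and~\eqref{E:line}, $\nabla h_k(\bar w)=O(\Sigma)$. Monotonicity of the gradient gives $\ip g{\bar w-y}\le\ip{\nabla h_k(\bar w)}{\bar w-y}$. Since $y$ is a $\Lambda$-point for $\bar w$ with $\Lambda=6(n+1)$, it follows that
\[
(\Lambda-1)\|g\|\le(\Lambda+1)\|\nabla h_k(\bar w)\| .
\]
So $g=O(\Sigma)$, and $w_i:=x_{k-1}+iu=w(i)+O(\Sigma)$ for $|i|\le W$.

Put $\phi=D(\cdot,y_k)\ge0$. For $|i|\le S+n+1$, convexity and~\eqref{E:line} give
\[
D(w_i,y)=\phi(w_i)-\phi(y)+\ip{\nabla\phi(y)}{y-w_i}\le\phi(w_i)+\phi(w_{2n+2-i})=O(\Sigma^2),
\]
where we used $2y-w_i=w_{2n+2-i}$. In particular, $\sigma=O(\Sigma)$. There is thus a constant $c>0$, depending only on $n$, such that $\Sigma\le c\rho$ implies~\eqref{E:flat}. The step is then accepted by Lemma~\ref{L:flat}.

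\paragraph{Counting.} If $m$ indices $j$ have $\sigma_j>c\rho$, then $c^2\rho^2m^3/3\le\sum_jj^2\sigma_j^2=O(R^2)$ by Lemma~\ref{L:potential}. So $m=O((R/\rho)^{2/3})$. After the first $W$ iterations, every rejection occurs within $W$ iterations of such an index. The number of rejections is therefore $O(1+(R/\rho)^{2/3})$. \qed

\end{document}
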